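# Strict Feasibility of Pseudo-Monotone Variational Inequalities without a Solid Barrier Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** X. Liu proved that, for a pseudo-monotone compact field on a Hilbert space, a variational inequality has a nonempty bounded solution set if and only if it is strictly feasible, provided that the barrier cone of the constraint set has interior points. This proviso excludes the nonnegative cones of $\ell^2$ and $L^2$. We remove it, reading strict feasibility as strict positivity on the recession cone. In a reflexive Banach space the equivalence holds whenever that cone admits a strictly positive functional and the pseudo-monotone, upper hemicontinuous mapping satisfies an asymptotic sign condition (C). Every compact field satisfies (C). For continuous mappings that are pseudo-monotone on the whole space, (C) is also necessary for the equivalence to hold on all such sets. For compact fields on line-free sets in a separable Hilbert space, and in some other cases, a nonempty strictly feasible set is moreover an absolute retract, hence contractible.

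## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, $K\subseteq X$ is nonempty, closed and convex, and $F$ is a possibly set-valued mapping from $K$ to $X^*$. The problem $VIP(K,F)$ asks for $x\in K$ and $u\in F(x)$ with
$$\langle u,y-x\rangle\ge0\quad\text{for all }y\in K.$$
The set of such $x$ is $SOL(K,F)$. For a cone $K$ this is the complementarity problem.

For a closed convex cone $P\subseteq X$ put
$$P^+=\{u:\langle u,d\rangle\ge0\ \ \forall d\in P\},\qquad P^\sharp=\{u:\langle u,d\rangle>0\ \ \forall d\in P\setminus\{0\}\}.$$
Let $K_\infty$ be the recession cone of $K$. We call $VIP(K,F)$ *strictly feasible* if
$$F(K)\cap K_\infty^\sharp\ne\emptyset. \tag{1}$$
If the barrier cone $\operatorname{barr}(K)$ has interior points, (1) is exactly the usual condition $F(K)\cap\operatorname{int}(-\operatorname{barr}(K))\neq\emptyset$ (Lemma 2.3). If $K$ is the nonnegative cone of $\ell^p$ or $L^p(0,1)$, $1<p<\infty$, the usual condition can never hold, whereas (1) asks for a strictly positive value of $F$. This is the passage from interior to quasi-interior familiar from convex duality [3].

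Strict feasibility was used by Karamardian [12] to solve pseudo-monotone complementarity problems. Its equivalence with nonemptiness and boundedness of the solution set is found in McLinden [15] for monotone problems, and in [7, Theorem 2.4.4] for pseudo-monotone problems on cones in $\mathbb R^n$; see also Crouzeix [5]. In reflexive spaces, He and Ng [11] and He [9] proved it for stably pseudo-monotone mappings; see also [10]. Liu [14], the starting point of this paper, used degree theory to treat pseudo-monotone compact fields in Hilbert space. These infinite-dimensional results for pseudo-monotone mappings require $\operatorname{int}\operatorname{barr}(K)\ne\emptyset$.

We are mainly concerned with the case where this interior is empty. We use the following condition.

> **(C)** There are no $w\in K$, $y_k\in K$ and $v_k\in F(y_k)$ such that $\|y_k\|\to\infty$, $\ y_k/\|y_k\|\rightharpoonup0$, and $\langle v_k,y_k-w\rangle\le0$ for all $k$.

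Conditions of this kind are well known as sufficient hypotheses in existence theorems [1, 4, 8]. Each of Liu's two hypotheses, the compact field and the solid barrier cone, implies (C) by itself. Under the standing assumptions of Section 2 we prove three results.

- Theorem 3.1 gives the equivalence under (C) whenever $K_\infty^\sharp\ne\emptyset$. This last requirement is unavoidable in (1). In a separable space it says only that $K$ contains no line.
- Theorem 3.2 shows that (C) is the exact hypothesis. A continuous pseudo-monotone $F:X\to X^*$ satisfies the equivalence on all such $K$ if and only if it satisfies (C) on $X$.
- Theorem 3.3 extends the existence of strictly feasible points to subcones of $K_\infty$. Under further hypotheses, which cover compact fields on separable Hilbert spaces, it shows that these points form an absolute retract.

The closest precedents we know for the last statement are the homeomorphism theorems of Kojima, Mizuno and Noma [13] and Monteiro and Pang [16] for finite-dimensional complementarity problems of monotone type.

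## 2. Preliminaries

We write $B(x,\rho)$ for a closed ball, with $B(0,\infty)=X$. Put
$$\operatorname{barr}(K)=\{p\in X^*:\sup\nolimits_K p<\infty\},\qquad K_\infty=\{d:K+d\subseteq K\}.$$
For $A\subseteq X^*$ let $A^-=\{d\in X:\langle u,d\rangle\le0\ \forall u\in A\}$. Recall that $K_\infty=\operatorname{barr}(K)^-$. This cone contains every weak limit of $y_k/\|y_k\|$ with $y_k\in K$ and $\|y_k\|\to\infty$. We often use that a local minimizer of a linear functional on a convex set is a global one.

**Standing assumptions.** $F$ has nonempty, convex, weakly compact values. It is *upper hemicontinuous*: on each segment it is upper semicontinuous for the weak topology of $X^*$. It is *pseudo-monotone*: for $u\in F(x)$ and $v\in F(y)$,
$$\langle u,y-x\rangle\ge0\ \Rightarrow\ \langle v,y-x\rangle\ge0.$$
Exchanging $x$ and $y$ and taking the contrapositive gives
$$\langle u,y-x\rangle>0\ \Rightarrow\ \langle v,y-x\rangle>0. \tag{2}$$

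We say that $F$ satisfies **(S)** if it is locally bounded and of Browder's class $(S)_+$. The latter means that $x_k\rightharpoonup x$ in $K$, $u_k\in F(x_k)$ and $\limsup\langle u_k,x_k-x\rangle\le0$ imply $x_k\to x$. A *compact field* on a Hilbert space is a mapping $F=I-T$, where $T$ is continuous and sends bounded sets to relatively compact sets. It satisfies (S), since $\langle F(x_k),x_k-x\rangle=\|x_k-x\|^2+o(1)$ when $x_k\rightharpoonup x$.

The first lemma is standard (see [9, 18]).

**Lemma 2.1.** *Let $L\subseteq K$ be nonempty, closed and convex. For $y\in L$ the following are equivalent:*

1. *$y\in SOL(L,F)$;*
2. *$\max_{v\in F(y)}\langle v,w-y\rangle\ge0$ for all $w\in L$;*
3. *$\langle u,w-y\rangle\ge0$ for all $w\in L$ and $u\in F(w)$.*

*In particular $SOL(L,F)$ is closed and convex. It is nonempty if $L$ is bounded.*

**Lemma 2.2.** *Assume (S). Let $z_k\to z$ in $K$, and let $y_k\in K$ and $v_k\in F(y_k)$ satisfy $\langle v_k,z_k-y_k\rangle\ge0$ and $\inf_k\|y_k-z_k\|>0$. Then $e_k=(y_k-z_k)/\|y_k-z_k\|$ does not converge weakly to $0$.*

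*Proof.* Choose $0<\delta<\inf_k\|y_k-z_k\|$ so that $F$ is bounded on $K\cap B(z,2\delta)$. Let $w_k=z_k+\delta e_k$ and $u_k\in F(w_k)$. Since $\langle v_k,w_k-y_k\rangle\ge0$, pseudo-monotonicity gives $\langle u_k,e_k\rangle\le0$. Hence $\limsup\langle u_k,w_k-z\rangle\le0$. If $e_k\rightharpoonup0$, then $w_k\rightharpoonup z$, and (S) gives $w_k\to z$. But $\|w_k-z\|\to\delta$. ∎

**Lemma 2.3.** *(a) Condition (S) implies (C).*

*(b) If $\operatorname{int}\operatorname{barr}(K)\ne\emptyset$, then (C) holds and $K_\infty^\sharp=\operatorname{int}(-\operatorname{barr}(K))$.*

*Proof.* For (a), apply Lemma 2.2 with $z_k=w$.

For (b), the support function of $K$ is convex and lower semicontinuous, so it is bounded above on some ball $B(p,\delta)$ in the interior of its domain. Thus $\langle p,y\rangle+\delta\|y\|$ is bounded above on $K$, which excludes the sequences in (C).

Since $-\operatorname{barr}(K)\subseteq K_\infty^+$, its interior lies in $K_\infty^\sharp$. If $u$ is not in that interior, separation gives $0\ne d\in\operatorname{barr}(K)^-=K_\infty$ with $\langle u,d\rangle\le0$. ∎

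**Lemma 2.4.** *Let $P$ be a closed convex cone. Suppose that (a) $X$ is separable and $P\cap(-P)=\{0\}$, or (b) $\operatorname{int}P^+\ne\emptyset$. Then there are $q\in P^\sharp$ and a Lipschitz, strictly convex $\psi:X\to\mathbb R$ with*
$$\psi(0)=0,\qquad \psi(y+d)\le\psi(y)-\langle q,d\rangle\quad(y\in X,\ d\in P). \tag{3}$$
*In case (b) we can also arrange that $y_k\rightharpoonup y$ and $\psi(y_k)\to\psi(y)$ imply $y_k\to y$.*

*Proof.* (a) Let $(p_n)$ be dense in the unit ball of $P^+$. These functionals separate the points of $X$, because $P\cap(-P)=\{0\}$. The function $\varphi(s)=\sqrt{1+s^2}-1-2s$ is strictly convex, with $-3\le\varphi'\le-1$. Take
$$q=\sum2^{-n}p_n,\qquad \psi(y)=\sum2^{-n}\varphi(\langle p_n,y\rangle).$$

(b) By Troyanski's theorem [17], $X$ has an equivalent locally uniformly convex norm $|\cdot|$. Scale a point $q\in\operatorname{int}P^+$ so that $\langle q,d\rangle\ge|d|$ on $P$, and take $\psi(y)=\sqrt{1+|y|^2}-1-2\langle q,y\rangle$. The last assertion is the Kadec–Klee property of $|\cdot|$. ∎

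We also need two classical facts about basic sequences (see [2, Chapter 1]).

**Lemma 2.5.** *A weakly null sequence of unit vectors has a basic subsequence. If $(e_n)$ is a basic sequence of unit vectors with basis constant at most $\kappa$, and $\sum\|a_n-e_n\|<1/(2\kappa)$, then $(a_n)$ is basic.*

**Lemma 2.6.** *Let $L_k\subseteq K$ be closed and convex, and let $y_k\in SOL(L_k,F)$ satisfy $\|y_k\|\to\infty$ and $y_k/\|y_k\|\rightharpoonup d$. Suppose $w\in L_k$ for all large $k$. Then $\langle u,d\rangle\le0$ for all $u\in F(w)$. If (C) holds, then $d\ne0$.*

*Proof.* Divide $\langle u,w-y_k\rangle\ge0$ by $\|y_k\|$ and pass to the limit. The last claim holds because, for large $k$, some $v_k\in F(y_k)$ satisfies $\langle v_k,y_k-w\rangle\le0$. ∎

The next criterion is due to Crouzeix [5] in $\mathbb R^n$ and to He [9] for solid barrier cones. The usual argument needs only (C).

**Proposition 2.1.** *Assume (C). Then $SOL(K,F)$ is nonempty and bounded if and only if $K_\infty\cap F(K)^-=\{0\}$.*

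*Proof.* If $s$ is a solution and $d\in K_\infty\cap F(K)^-$, then $s+\tau d$ satisfies condition 3 of Lemma 2.1 for all $\tau\ge0$. This proves necessity.

Now suppose that $SOL(K,F)$ is empty or unbounded. Then there are $y_k\in SOL(K\cap B(0,\rho_k),F)$ with $\|y_k\|=\rho_k\to\infty$. In the empty case this is because a solution lying in the open ball would solve $VIP(K,F)$. By Lemma 2.6, a weak subsequential limit of $y_k/\|y_k\|$ is a nonzero element of $K_\infty\cap F(K)^-$. ∎

## 3. Main Results

**Theorem 3.1.** *Suppose that $K_\infty^\sharp\ne\emptyset$, as is the case when $X$ is separable and $K$ contains no line. Suppose that $F$ satisfies (C), as is the case for compact fields and under (S). Then $SOL(K,F)$ is nonempty and bounded if and only if*
$$F(K)\cap K_\infty^\sharp\ne\emptyset.$$

*Proof.* The special cases mentioned follow from Lemmas 2.4(a) and 2.3(a).

*The only if part.* If $K_\infty=\{0\}$, then $K_\infty^\sharp=X^*$ and there is nothing to prove. Otherwise fix $q\in K_\infty^\sharp$ and a number $\rho$ larger than the supremum of $q$ over $SOL(K,F)$. Put
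$$L=\{y\in K:\langle q,y\rangle\ge\rho\}.$$
Let $0\ne d\in K_\infty$. By Proposition 2.1 there are $w\in K$ and $u\in F(w)$ with $\langle u,d\rangle>0$. For large $\tau$ we have $\langle q,w+\tau d\rangle>\rho$, and by (2) every element of $F(w+\tau d)$ is positive at $d$. Thus $L$ has a Slater point and $L_\infty\cap F(L)^-=\{0\}$.

Condition (C) passes to $L$. So Proposition 2.1 gives $y\in L$ and $v\in F(y)$ such that $y$ minimizes $v$ over $L$. By the Lagrange multiplier rule there is $\lambda\ge0$ with
$$\langle v-\lambda q,w-y\rangle\ge0\quad\text{for all }w\in K.$$
Since $L$ misses $SOL(K,F)$, we have $\lambda>0$. Taking $w=y+d$ gives $\langle v,d\rangle\ge\lambda\langle q,d\rangle>0$ for all $0\neq d\in K_\infty$.

*The if part.* Condition (1) gives $K_\infty\cap F(K)^-=\{0\}$, and Proposition 2.1 applies. ∎

By Lemma 2.3(b), Theorem 3.1 contains the theorem of [14].

**Example 3.1.** Without (C) the only if part can fail. Let $K=\ell^2_+$, with unit vectors $e_n$. Define $Ae_n=2^{-n}(e_n-e_{n+1})$ and $F=AA^*$. This $F$ is linear, bounded and monotone. A solution satisfies $\|A^*x\|^2=\langle F(x),x\rangle=0$, and $A^*$ is injective, so $SOL(K,F)=\{0\}$. But every $F(x)$ is a summable sequence with sum zero, so (1) fails.

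We now show that the if part fails on some set for every continuous pseudo-monotone mapping on $X$ that violates (C).

**Theorem 3.2.** *Let $F:X\to X^*$ be single-valued, norm continuous and pseudo-monotone on $X$. The following are equivalent.*

*(i) $F$ satisfies (C) on $X$.*

*(ii) For every nonempty closed convex $K$ with $K_\infty^\sharp\ne\emptyset$, the set $SOL(K,F)$ is nonempty and bounded if and only if $VIP(K,F)$ is strictly feasible.*

*(iii) $SOL(K,F)$ is nonempty and bounded for every nonempty closed convex $K$ containing no half-line.*

*Proof.* Theorem 3.1 gives (i)⇒(ii). We have (ii)⇒(iii) because (1) is automatic when $K_\infty=\{0\}$. We assume that (i) fails and disprove (iii).

After a translation we may take $w=0$ in (C). So there are $y_k=R_ke_k$ with
$$1<R_k\to\infty,\qquad\|e_k\|=1,\qquad e_k\rightharpoonup0,\qquad\langle F(y_k),e_k\rangle\le0.$$
By Lemma 2.5 we may assume that $(e_k)$ is basic, with constant $\kappa\geq1$.

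For $z_0\in X$ and a basic sequence $(a_j)$, consider the box
$$Q=\Big\{z_0+\sum_{j\ge1}\xi_ja_j:\ 0\le\xi_j\le1,\ \text{the series converges}\Big\}. \tag{4}$$
The coefficient functionals are continuous on the closed span of $(a_j)$ and separate its points. Hence $Q$ is closed and convex and contains no half-line. We shall find a box that violates (iii).

*Step 1: a half-space.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put
$$Z=\big\{z:\{k:\langle F(y_k),z\rangle\ge0\}\in\mathcal U\big\}.$$
This is a convex cone with $Z\cup(-Z)=X$. If $Z$ is not dense, then $Z\subseteq\{f\ge0\}$ for some $0\ne f\in X^*$, and therefore $\{f>0\}\subseteq Z$. So in every case there is an open half-space $\Omega=\{f>0\}$ in which $Z\cap\Omega$ is dense.

Suppose $F$ vanishes on $\Omega$. Take $z_0\in\Omega$ and $a_j=je_{k_j}$, with the subsequence chosen so that $\sum|\langle f,a_j\rangle|<\langle f,z_0\rangle$. Then $Q\subseteq\Omega$, and $SOL(Q,F)=Q$ is unbounded. So we may assume that $F(z_0)\ne0$ for some $z_0\in\Omega$.

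*Step 2: a limit property.* Let $z\in Z$ with $F(z)\ne0$, and let $u$ be a positive multiple of $F(z)$. We claim that there are positive multiples $u^k$ of $F(z+e_k)$ with
$$u^k\rightharpoonup u\quad\text{and}\quad\langle u^k,e_k\rangle\to0\quad\text{along }\mathcal U. \tag{5}$$

Take any $h$ with $\langle F(z),h\rangle>0$. For small $\varepsilon>0$ the point $w=z-\varepsilon h$ satisfies $\langle F(w),z-w\rangle>0$. Since $F$ is continuous at $w$ and $\langle F(w),e_k\rangle\to0$, there is $\delta>0$ such that, for all large $k$,
$$\langle F(w'),z+e_k-w'\rangle>0\quad\text{for all }w'\in B(w,\delta).$$
By (2), $\langle F(z+e_k),z+e_k-w'\rangle>0$ for these $w'$. So $v_k=F(z+e_k)/\|F(z+e_k)\|$ is defined for large $k$, and $\langle v_k,e_k+\varepsilon h\rangle\ge\delta$.

Let $v$ be the weak limit of $v_k$ along $\mathcal U$, and let $\alpha=\lim_{\mathcal U}\langle v_k,e_k\rangle$. These do not depend on $h$ or $\varepsilon$, and
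$$\alpha+\varepsilon\langle v,h\rangle>0. \tag{6}$$
Letting $\varepsilon\to0$ gives $\alpha\ge0$.

On the other hand, since $z\in Z$, for $\mathcal U$-almost all $k$ we have
$$\langle F(y_k),z+e_k-y_k\rangle=\langle F(y_k),z\rangle-(R_k-1)\langle F(y_k),e_k\rangle\ge0.$$
Pseudo-monotonicity gives $(R_k-1)\langle v_k,e_k\rangle\le\langle v_k,z\rangle\le\|z\|$. Hence $\alpha=0$.

Now (6) says that $\langle v,h\rangle>0$ whenever $\langle F(z),h\rangle>0$. Thus $v$ is a positive multiple of $F(z)$. Multiplying all $v_k$ by one positive constant proves (5).

*Step 3: construction of the box.* Put $u_0=F(z_0)$ and $\lambda_0=1$. For $n\ge1$ we construct points $z_n\in\Omega$, numbers $\lambda_n,\delta_n>0$ and indices $k_1<k_2<\cdots$. With $u_n=\lambda_nF(z_n)$ and $a_n=z_n-z_{n-1}$, they are to satisfy
$$\begin{gathered}\langle u_n,a_j\rangle<-\delta_j\quad(1\le j\le n),\qquad|\langle u_i,a_n\rangle|<2^{-n}\quad(0\le i<n),\\ \|a_n-e_{k_n}\|<2^{-n-1}/\kappa.\end{gathered} \tag{7}$$

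Suppose this is done up to $n-1$. In particular $u_{n-1}\ne0$. Write $u(h)=\lambda_{n-1}F(z_{n-1}+h)$, and consider the vectors $h$ such that
$$z_{n-1}+h\in\Omega,\qquad\|h\|<2^{-n-1}/\kappa,\qquad\langle u(h),h\rangle<0,$$
$$\langle u(h),a_j\rangle<-\delta_j\quad(1\le j<n),\qquad|\langle u_i,h\rangle|<2^{-n}\quad(0\le i<n).$$
They form an open set. It is nonempty, since it contains the small positive multiples of any $h_0$ with $\langle u_{n-1},h_0\rangle<0$. By Step 1 it contains an $h$ with $z=z_{n-1}+h\in Z$.

Put $\delta_n=-\langle u(h),h\rangle/2$, and apply Step 2 to $z$ and $u(h)$. Along $\mathcal U$,
$$\langle u^k,a_j\rangle\to\langle u(h),a_j\rangle\quad(j<n),\qquad\langle u^k,h+e_k\rangle\to-2\delta_n.$$
Since also $e_k\rightharpoonup0$, for $\mathcal U$-almost all $k$ the choices $k_n=k$, $z_n=z+e_k$, $u_n=u^k$ meet all the requirements.

*Step 4: the box contains no solution.* By (7) and Lemma 2.5, $(a_j)$ is basic and $\|a_j\|\ge1/2$. The box (4) contains every $z_n$.

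Let $x=z_0+\sum\xi_ia_i\in Q$. Then $\xi_i\to0$, so $\xi_j<1$ for some $j$. For $n\ge j$, (7) gives
$$\langle u_n,x-z_n\rangle=\sum_{i\le n}(\xi_i-1)\langle u_n,a_i\rangle+\sum_{i>n}\xi_i\langle u_n,a_i\rangle\ge(1-\xi_j)\delta_j-2^{-n}.$$
Thus $\langle F(z_n),z_n-x\rangle<0$ for large $n$. By Lemma 2.1, $SOL(Q,F)=\emptyset$. ∎

**Remark 3.1.** Condition (C) is strictly weaker than (S). An example is the identity minus the projection onto the unit ball of $\ell^2$.

For a continuous affine monotone mapping $F(x)=Mx-b$ on $X$, the two conditions coincide. Indeed, if (S) fails there are unit vectors $e_k\rightharpoonup0$ with $\langle Me_k,e_k\rangle\to0$. If $F\equiv0$, then (C) clearly fails. Otherwise pick $z,h$ with $\langle F(z),h\rangle<0$. Then $w=z-h$ and $y_k=z+R_ke_k$ violate (C) for large $k$, provided $R_k\to\infty$ slowly enough.

We turn to the set of all strictly feasible points. For a closed convex cone $P\subseteq K_\infty$ let
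$$G_P=\{x\in K:F(x)\cap P^\sharp\ne\emptyset\}.$$
This set can have empty interior in $K$, as it does for $F=I$ and $P=K=\ell^2_+$. Recall that a nonempty metric space $G$ is an *absolute retract* if every continuous map from a closed subset of a metric space into $G$ extends continuously to the whole space. Such a space is contractible.

**Theorem 3.3.** *Let $P\subseteq K_\infty$ be a closed convex cone with $P^\sharp\ne\emptyset$.*

*(a) Suppose that (C) holds or $\operatorname{int}P^+\ne\emptyset$. Then $G_P\ne\emptyset$ if and only if $P\cap F(K)^-=\{0\}$.*

*(b) Suppose that $F$ is norm-to-norm upper semicontinuous with norm compact values. Suppose also that either $X$ is separable and (S) holds, or $\operatorname{int}P^+\ne\emptyset$. If $G_P\neq\emptyset$, then $G_P$ is an absolute retract in the norm topology.*

Here $SOL(K,F)$ may be empty or unbounded, and $K$ may contain lines.

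*Proof.* Clearly $G_P\ne\emptyset$ implies $P\cap F(K)^-=\{0\}$. We assume the latter from now on. We shall use Dugundji's theorem [6] that a nonempty convex subset of a normed space is an absolute retract. It settles the case $P=\{0\}$, where $G_P=K$. So let $P\ne\{0\}$.

For (a), take $q\in P^\sharp$ and $\psi=-q$. For (b), take $q$ and $\psi$ from Lemma 2.4, using its part (b) if $\operatorname{int}P^+\neq\emptyset$. In each case (3) holds. Let $c$ be a Lipschitz constant of $\psi$, fix $d_0\in P$ with $\langle q,d_0\rangle=1$, and write $S=SOL(K,F)$.

For $x\in K$, $0<t\le1$ and $\ell\in\mathbb R$ define
$$g_{x,t}(y)=\psi(y-x)+t^{-1}\operatorname{dist}(y-x,P)^2,\qquad L(x,t,\ell)=\{y\in K:g_{x,t}(y)\le\ell\}.$$
The function $g_{x,t}$ is continuous and convex. It depends continuously on $(x,t)$, uniformly for $y$ in bounded sets. Moreover,
$$g_{x,t}(x)=0,\qquad g_{x,t}(y+d)\le g_{x,t}(y)-\langle q,d\rangle\quad(d\in P), \tag{8}$$
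$$\operatorname{dist}(y-x,P)^2\le t\big(|\ell|+c\|y-x\|\big)\quad\text{for }y\in L(x,t,\ell). \tag{9}$$
By (8), $K$ contains points where $g_{x,t}<\ell$. We also note the following.

> (∗) If $\|e_k\|=1$, $\operatorname{dist}(e_k,P)\to0$ and $e_k\rightharpoonup d$, then $d\in P$. If $\operatorname{int}P^+\ne\emptyset$, then $d\ne0$.

The second claim holds because some $p\in X^*$ then dominates the norm on $P$, so that $\langle p,d\rangle\ge1$.

*Step 1: boundedness and existence.* Let $(x_k,t_k,\ell_k)\to(x,t,\ell)$ with $t>0$, and let $\rho_k\to\infty$, where $\rho_k=\infty$ is allowed. We claim that any sequence
$$y_k\in SOL\big(L(x_k,t_k,\ell_k)\cap B(0,\rho_k),F\big)$$
is bounded.

Otherwise, along a subsequence, $\|y_k\|\to\infty$ and $y_k/\|y_k\|\rightharpoonup d$. By (9) and (∗), $d\in P$. Every $w\in K$ with $g_{x,t}(w)<\ell$ lies in the $k$-th constraint set for large $k$. So $d\ne0$ by Lemma 2.6 or (∗). Lemma 2.6 also gives $\langle u,d\rangle\le0$ for all such $w$ and all $u\in F(w)$.

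However, there are $w_0\in K$ and $u_0\in F(w_0)$ with $\langle u_0,d\rangle>0$. For large $\tau$ the point $w=w_0+\tau d$ has $g_{x,t}(w)<\ell$, and (2) gives a contradiction. This proves the claim.

Take constant parameters and $\rho_k=k$. Solutions $y_k$ exist for large $k$ by Lemma 2.1, and eventually $\|y_k\|<k$. Thus $SOL(L(x,t,\ell),F)$ is nonempty. Taking $\rho_k=\infty$ shows that it is bounded. It contains $S\cap L(x,t,\ell)$, so
$$m(x,t)=\inf\big(\{0\}\cup g_{x,t}(S)\big)$$
is finite.

*Step 2: proof of (a).* Put $g=g_{x,t}$, $\ell=m(x,t)-t$ and $L=L(x,t,\ell)$. Then $L\cap S=\emptyset$. Let $y\in SOL(L,F)$, with associated $v\in F(y)$. We have
$$\langle v,w-y\rangle>0\quad\text{whenever }w\in K\text{ and }g(w)<\ell. \tag{10}$$
Indeed, equality would make $w$ a local, hence global, minimizer of $v$ on $K$, and then $y\in S$.

Taking $w=y+d$ with $0\ne d\in P$ gives $v\in P^\sharp$. So $y\in G_P$, and (a) is proved.

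From now on assume the hypotheses of (b). Since $w=y$ cannot satisfy (10), we have $g=\ell$ on the convex set $SOL(L,F)$. As $g$ is strictly convex, this set is a single point $r(x,t)\in G_P$.

*Step 3: $r$ is continuous on $K\times(0,1]$.* Let $(x_k,t_k)\to(x,t)$ with $t>0$, and write $g_k=g_{x_k,t_k}$ and $g=g_{x,t}$.

The function $m$ is an infimum of continuous functions, so it is upper semicontinuous. If $s_k\in S$ and $g_k(s_k)\le0$ along a subsequence, then $(s_k)$ is bounded by Step 1. Hence $g_k(s_k)=g(s_k)+o(1)\ge m(x,t)+o(1)$. Thus $m$ is continuous, and
$$\ell_k:=m(x_k,t_k)-t_k\to\ell:=m(x,t)-t.$$

Let $L_k$ and $L$ be the corresponding sets, and put $y_k=r(x_k,t_k)$. This sequence is bounded by Step 1. It suffices to show that every weakly convergent subsequence, say $y_k\rightharpoonup y$, converges in norm to $r(x,t)$. Since $g_k(y_k)=\ell_k$, we have $g(y_k)\to\ell$, and so $y\in L$.

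If $w\in K$ and $g(w)<\ell$, then $w\in L_k$ eventually, so $\langle u,w-y\rangle\ge0$ for all $u\in F(w)$. Apply this to the points of the segment $(y,w]$. Upper hemicontinuity gives $\max_{v\in F(y)}\langle v,w-y\rangle\ge0$. For arbitrary $w\in L$ the same inequality follows by using $w+\varepsilon d_0$ and letting $\varepsilon\to0$. By Lemma 2.1, $y=r(x,t)$, and hence $g(y)=\ell$.

Suppose $\operatorname{int}P^+\ne\emptyset$. Both summands of $g$ are weakly lower semicontinuous and $g(y_k)\to g(y)$. So $\psi(y_k-x)\to\psi(y-x)$, and $y_k\to y$ by Lemma 2.4.

Suppose instead that (S) holds. By (8), the points $z_k=y+|g_k(y)-\ell_k|\,d_0$ lie in $L_k$, and they tend to $y$. Since $y_k-z_k\rightharpoonup0$, Lemma 2.2 forces $\|y_k-z_k\|\to0$.

*Step 4: the limit $t\to0$.* Let $x_k\in K$ with $x_k\to x\in G_P$, and let $t_k\to0$. We claim that
$$\ell_k\to0\ \text{ and }\ y_k\in SOL(L(x_k,t_k,\ell_k),F)\quad\Longrightarrow\quad y_k\to x. \tag{11}$$

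Write $L_k=L(x_k,t_k,\ell_k)$. By (8), $z_k=x_k+|\ell_k|d_0$ lies in $L_k$, and $z_k\to x$. If (11) fails, then along a subsequence
$$\beta_k=\|y_k-z_k\|\ge2\sigma>0,\qquad e_k=(y_k-z_k)/\beta_k\rightharpoonup d.$$
By (9), $\operatorname{dist}(e_k,P)\to0$. Hence $d\in P$, and $d\ne0$ by (∗) or Lemma 2.2.

By (8), $w_k=x_k+\sigma d\in L_k$ for large $k$. Choose $u_k\in F(w_k)$. By the continuity hypothesis we may assume $u_k\to u\in F(x+\sigma d)$ in norm. Since $x\in G_P$, (2) gives $\langle u,d\rangle>0$. Lemma 2.1 yields
$$\beta_k\langle u_k,e_k\rangle\le\langle u_k,w_k-z_k\rangle.$$
The left side has lower limit at least $2\sigma\langle u,d\rangle$, while the right side tends to $\sigma\langle u,d\rangle$. This contradiction proves (11).

Next, $m(x_k,t_k)\to0$. Otherwise, along a subsequence, there are $s_k\in S$ with $g_{x_k,t_k}(s_k)\le-\eta<0$. By (11) with $\ell_k=0$ we get $s_k\to x$. Then $g_{x_k,t_k}(s_k)\ge\psi(s_k-x_k)\to0$, a contradiction.

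Applying (11) with $\ell_k=m(x_k,t_k)-t_k$, we conclude that $r(x_k,t_k)\to x$.

*Step 5: extension.* Let $A$ be a nonempty closed subset of a metric space $Y$, and let $\phi:A\to G_P$ be continuous. By Dugundji's theorem it extends to a continuous $\tilde\phi:Y\to K$. Put $\Phi=\phi$ on $A$, and
$$\Phi(z)=r\big(\tilde\phi(z),\min\{1,\operatorname{dist}(z,A)\}\big)\quad\text{for }z\notin A.$$
By Steps 2–4, $\Phi$ is a continuous map from $Y$ into $G_P$. ∎

Taking $P=K_\infty$ and combining Theorems 3.1 and 3.3 gives the following form of Liu's theorem.

**Corollary 3.1.** *Let $K$ be a nonempty closed convex set containing no line in a separable Hilbert space. Let $F$ be a compact field that is pseudo-monotone on $K$, and put $G=\{x\in K:F(x)\in K_\infty^\sharp\}$. The following are equivalent:*

1. *$SOL(K,F)$ is nonempty and bounded;*
2. *$G$ is nonempty;*
3. *$G$ is an absolute retract.*

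*The same holds in every reflexive space if $\operatorname{int}\operatorname{barr}(K)\ne\emptyset$ and $F:K\to X^*$ is merely continuous and pseudo-monotone.*

The set $G$ need not be convex, or even star-shaped. For the strongly monotone mapping $F(x)=(x_1+1,\ x_2-2-\sin x_1)$ on $\mathbb R^2_+$, it is $\{x:x_1\ge0,\ x_2>2+\sin x_1\}$.

## References

[1] S. Adly, D. Goeleven, M. Théra, Recession mappings and noncoercive variational inequalities, *Nonlinear Anal.*, 26 (1996), 1573–1603.

[2] F. Albiac, N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York (2006).

[3] J. M. Borwein, A. S. Lewis, Partially finite convex programming, Part I, *Math. Programming*, 57 (1992), 15–48.

[4] C. Baiocchi, G. Buttazzo, F. Gastaldi, F. Tomarelli, General existence theorems for unilateral problems in continuum mechanics, *Arch. Rational Mech. Anal.*, 100 (1988), 149–189.

[5] J.-P. Crouzeix, Pseudomonotone variational inequality problems: existence of solutions, *Math. Programming*, 78 (1997), 305–314.

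[6] J. Dugundji, An extension of Tietze's theorem, *Pacific J. Math.*, 1 (1951), 353–367.

[7] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York (2003).

[8] F. Flores-Bazán, Existence theorems for generalized noncoercive equilibrium problems: the quasi-convex case, *SIAM J. Optim.*, 11 (2000), 675–690.

[9] Y. R. He, Stable pseudomonotone variational inequality in reflexive Banach spaces, *J. Math. Anal. Appl.*, 330 (2007), 352–363.

[10] Y. R. He, X. Z. Mao, M. Zhou, Strict feasibility of variational inequalities in reflexive Banach spaces, *Acta Math. Sin. (Engl. Ser.)*, 23 (2007), 563–570.

[11] Y. R. He, K. F. Ng, Strict feasibility of generalized complementarity problems, *J. Aust. Math. Soc.*, 81 (2006), 15–20.

[12] S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, *J. Optim. Theory Appl.*, 18 (1976), 445–454.

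[13] M. Kojima, S. Mizuno, T. Noma, Limiting behavior of trajectories generated by a continuation method for monotone complementarity problems, *Math. Oper. Res.*, 15 (1990), 662–675.

[14] X. Liu, Strict feasibility of pseudo-monotone variational inequality, *Int. J. Pure Appl. Math.*, 78 (2012), 323–330.

[15] L. McLinden, Stable monotone variational inequalities, *Math. Programming*, 48 (1990), 303–338.

[16] R. D. C. Monteiro, J.-S. Pang, Properties of an interior-point mapping for mixed complementarity problems, *Math. Oper. Res.*, 21 (1996), 629–654.

[17] S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.*, 37 (1971), 173–180.

[18] J.-C. Yao, Multi-valued variational inequalities with K-pseudomonotone operators, *J. Optim. Theory Appl.*, 83 (1994), 391–403.
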